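# DYNAMIC REGRET OPTIMAL FOR EVERY FEATURE SEQUENCE, WITH POLYLOGARITHMIC STATE, FOR ONLINE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast dynamic-regret bounds for online least squares multiply $T^{1/3}P_T^{2/3}$ by a power of the dimension. A recent logarithmic-state learner has exponent $2/3$, and the optimal worst-case exponent is now known to be $1/3$. We replace worst-case optimality by optimality on each feature sequence. We give an explicit quantity $\mathcal C_T(P)$ that, up to a constant, lower-bounds the regret of every learner, even one told all features and the path budget in advance. One deterministic learner, told neither, has regret $\widetilde O(1+\mathcal C_T(P_T^{\rm obs}))$ with $\widetilde O(d^3)$ time and space per round. Here $P_T^{\rm obs}\le P_T$ is the least path length that reproduces the comparator's predictions. If $\mu_1\ge\mu_2\ge\cdots$ are the Gram eigenvalues, the regret is at most
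$$\widetilde O\Big(1+\min_r\Big\{r+\Big(P_T^{\rm obs}\sum_{j\le r}\sqrt{\mu_j}\Big)^{2/3}+\Big((1+P_T^{\rm obs})\sum_{j>r}\mu_j\Big)^{1/2}\Big\}\Big).$$
This recovers the optimal worst-case rate and has no dimension factor under quadratic eigenvalue decay. The method runs first-order learners on the residuals of a multiscale Kalman filter. A sketched variant uses $\widetilde O(dk)$ space for any chosen $k$. It attains the rank-$r$ fast rate for every $r\le k$, even with a polynomially large spectral tail.

## 1 INTRODUCTION

When the relation between features and labels drifts, a forecaster is judged against a moving comparator $u_1,\dots,u_T$ of path length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ (Zinkevich, 2003). For square loss, this *dynamic regret* can grow as slowly as $T^{1/3}P_T^{2/3}$ (Baby & Wang, 2021).

Subsequent work reduced the dimension factor. Zhang et al. (2025) obtained $d$. Our starting point, Anonymous (2026), obtained $\widetilde O(m_T+m_T^{2/3}T^{1/3}(P_T^{\rm obs})^{2/3})$ with logarithmically many Gaussian components, where $m_T$ counts the directions kept by a lossy gate. Li et al. (2026) reached $d^{1/3}$ and proved a matching worst-case lower bound.

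That lower bound concerns particular features. Other streams can be polynomially easier, because of their spectrum or merely their order. We ask whether one streaming learner can be minimax optimal on all feature sequences at once. Up to logarithmic factors, it can. Our contributions are these:

- **Optimality for every feature sequence.** We characterize the minimax dynamic regret of each feature sequence, and attain it online with state polylogarithmic in $T$ (Theorems 1 and 2).
- **A spectral rate.** The term $d^{1/3}T^{1/3}P_T^{2/3}$ improves to $(P_T\operatorname{tr}G_{[T]}^{1/2})^{2/3}$, where $G_{[T]}$ is the Gram matrix. Truncating the spectrum improves it further (Corollary 2).
- **Data-independent state.** With $\widetilde O(dk)$ space we obtain the factor $r^{1/3}$ for all $r\le k$. Energy $\Delta_r$ outside the best $r$-dimensional subspace costs only $\sqrt{\Delta_r(1+P_T)}$ (Theorem 3).

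## 2 RELATED WORK

### 2.1 Curvature and the dimension factor

Wang et al. (2026a;b) obtain $d^{2/3}$ through switching and interval reductions. These results and that of Li et al. (2026) cover proper exp-concave optimization. We treat improper least squares, in the protocol of Anonymous (2026). That paper also has a local spectral refinement, but no lower bound for an arbitrary given feature sequence.

Table 1: Guarantees for least squares, omitting logarithms. The last three rows allow $P=P_T^{\rm obs}$.

| Method | Dynamic regret | Space |
|---|---|---|
| Zhang et al. (2025) | $d+dT^{1/3}P^{2/3}$ | $d^2T$ |
| Li et al. (2026) | $d+\min\{d^{1/3}T^{1/3}P^{2/3},\sqrt{TP}\}$ | $d^2$ |
| Anonymous (2026), fixed $\varepsilon$ | $m_T+m_T^{2/3}T^{1/3}P^{2/3}$ | $dm_T$ |
| **Theorem 3**, any $1\le r\le k$ | $r+r^{1/3}T^{1/3}P^{2/3}+\sqrt{\Delta_r(1+P)}$ | $dk$ |
| **Theorem 1** | $1+\mathcal C_T(P)$, optimal for each feature sequence | $d^3$ |

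### 2.2 Multiscale representations and first-order learners

Dyadic expansions of a comparator appear in Baby & Wang (2019) and Zhang et al. (2023). Jacobsen et al. (2025) give a kernel formulation of dynamic regret. Gaillard & Gerchinovitz (2015) combine curvature at a coarse scale with gradient methods at finer scales.

Our trackers are parameter-free learners in the style of McMahan & Orabona (2014), added together as in Cutkosky (2019). The filter is Kalman's (1960), with the prediction shrinkage of Vovk (2001) and Azoury & Warmuth (2001). Regressing on filtered features is a causal form of classical partialling out. The lower bound uses random signs as in Rakhlin & Sridharan (2014).

What we add is a feature-driven choice of prior whose cost certifies a lower bound, and a way to track comparator movement through the resulting filter with few learners.

### 2.3 Computational cost and sketching

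Luo et al. (2016) use Frequent Directions (Ghashami et al., 2016) to obtain static regret depending on a rank and a spectral tail. Theorem 3 is a dynamic counterpart. Merging objects of equal generation is the device of Bentley & Saxe (1980).

## 3 PROBLEM SETUP: ONLINE LEAST SQUARES

### 3.1 Notation

Let $\ell(z,y)=\frac12(z-y)^2$, and let $\operatorname{clip}$ be projection onto $[-1,1]$. For an interval $I\subseteq[T]$, the matrix $X_I\in\mathbb R^{T\times d}$ has rows $a_t^\top\mathbf 1\{t\in I\}$. Put
$$G_I=X_I^\top X_I,\qquad \nu_I(\lambda)=\operatorname{tr}\big[G_I(G_I+\lambda I_d)^{-1}\big].$$
The effective dimension $\nu_I(\lambda)$ is nondecreasing in $G_I$. The eigenvalues of $G_{[T]}$ are $\mu_1\ge\dots\ge\mu_d$, and $\Delta_r=\sum_{j>r}\mu_j$.

### 3.2 Protocol and objective

In round $t$ the learner sees $a_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and sees $y_t$. Its regret is
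$$R_T(u)=\sum_{t\le T}\big[\ell(\hat y_t,y_t)-\ell(a_t^\top u_t,y_t)\big].$$
Following Anonymous (2026), $P_T^{\rm obs}$ is the least path length among comparators satisfying Assumption 2 that make the same predictions as $u$. The minimum exists by compactness.

Our benchmark is the minimax regret with known features,
$$\mathfrak R(a_{1:T},P)=\inf_{\text{learner}}\ \sup_{y_{1:T}}\ \sup_{u:\,P_T\le P}\ \mathbb E R_T(u).$$
The learner in this infimum may be randomized and may depend on $a_{1:T}$, $P$ and $D$.

### 3.3 Standing assumptions

**Assumption 1 (Bounded stream).** *The stream may be chosen adaptively, with $|y_t|\le1$ and $\|a_t\|\le A$. The learner does not know $A$.*

**Assumption 2 (Comparator radius).** *Comparators satisfy $\|u_t-w_0\|\le D$. The learner knows $w_0$ but not $D>0$.*

**Assumption 3 (Cost model).** *A real number takes one memory location. Arithmetic, comparison, exp, log and square root take unit time.*

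Any known label bound reduces to $1$ by rescaling. In regret bounds, $O(\cdot)$ hides constants depending only on $A$ and $D$, and $\widetilde O$ also hides powers of $\log(2T)$. We write $o_t=a_t^\top w_0$ and $g_t=\hat y_t-y_t$.

## 4 ALGORITHM: A MULTISCALE FILTER WITH MERGED TRACKERS

We describe one epoch, of length $T=2^K$. The learner runs an *instance* for each pair of powers of two $\kappa\in[1/T,T]$ and $\lambda_0\in[1,T]$. It averages their predictions by exponential weights with rate $1/4$. Epochs have lengths $2,4,8,\dots$, so the horizon is not an input. The parameter $\kappa$ is the regret an instance is prepared to pay per unit of comparator movement.

**Cells.** Level $l\in\{0,\dots,K\}$ consists of the dyadic intervals of length $T/2^l$. Level $0$ has a single *root cell* $[T]$, with ridge parameter $\lambda_{[T]}=\lambda_0$. Every other dyadic interval is cut online into consecutive *cells*. Its $i$-th cell $I$, for $i=0,1,\dots$, has quota and ridge parameter
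$$b_I=\min\{2^i,\kappa\},\qquad \lambda_I=\kappa^2/b_I .$$
Write $\Xi_I=\log\det(I_d+G_I/\lambda_I)$. A non-root cell closes after the first round in which $\Xi_I\ge b_I$, and is then called *full*. Otherwise it closes when its dyadic interval ends.

**Trackers.** A tracker of scale $\sigma$ starts from $\theta=0$ and $E=0$, and uses the potential
$$\Phi(\theta,E)=T^{-1}\cosh(\|\theta\|/\sigma)\,e^{-2E/\sigma^2}.$$
Given a vector $\psi_t$, it adds $\|\psi_t\|^2$ to its *energy* $E$ and outputs
$$\tfrac14\big[\Phi(\theta+2\psi_t,E)-\Phi(\theta-2\psi_t,E)\big].$$
Given $g_t$, it sets $\theta\leftarrow\theta-g_t\psi_t$.

**Filter.** Let $N=d(K+1)$, and view $\mathbb R^N$ as one $d$-dimensional slot per level. Let $U_l\in\mathbb R^{N\times d}$ embed slot $l$, and put $\bar a_t=\sum_lU_la_t$.

**Algorithm 1** (one instance). Start with $m=0\in\mathbb R^N$, $V=0\in\mathbb R^{N\times N}$ and no trackers. In round $t$:

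1. Let $Z_t$ be the projection that zeroes the slots in which a cell opens now. Set $m\leftarrow Z_tm$ and $V\leftarrow Z_tVZ_t$. Set $W\leftarrow Z_tW$ for each tracker's matrix $W$.
2. For each cell $I$ opening now, at level $l$, set $V\leftarrow V+U_lU_l^\top/\lambda_I$. Create a tracker of generation $0$ with $W=U_l$. Its scale is $\lambda_0$ for the root and $\kappa$ otherwise.
3. Call a non-root tracker *light* if $\operatorname{tr}(W^\top V^{-1}W)\le\kappa^2$. While two light trackers have equal generation, replace them by a fresh tracker of the next generation, with scale $\kappa$ and $W=[W_1,W_2]$.
4. Observe $a_t$ and put $v_t=\bar a_t^\top V\bar a_t$. Give each tracker $\psi_t=W^\top\bar a_t/(1+v_t)$, and let $f_t$ be the sum of their outputs. Predict
$$\hat y_t=\operatorname{clip}\Big(\frac{o_t+\bar a_t^\top m}{1+v_t}+f_t\Big).$$
5. Observe $y_t$ and give $g_t$ to each tracker. With $\beta=V\bar a_t/(1+v_t)$ and $F_t=I_N-\beta\bar a_t^\top$, set
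$$m\leftarrow m+\beta(y_t-o_t-\bar a_t^\top m),\qquad V\leftarrow F_tVF_t^\top+\beta\beta^\top,\qquad W\leftarrow F_tW.$$

There are two exceptions. If $\|a_t\|>\kappa$, the instance *skips* the round: it predicts $\operatorname{clip}(o_t)$ and internally processes the pair $(a_t,y_t)=(0,0)$. If $\kappa<1$, it creates no trackers, so $f_t=0$.

The matrices $W$ widen under merging and are never stored. It suffices to keep $WW^\top$, $W\theta$, $\|\theta\|^2$ and $E$.

## 5 MAIN RESULTS

The upper bound has three steps. Filtering reduces square-loss regret to linear regret on filtered features. The cell rule gives these features energy $O(\kappa^2)$, so movement costs $\widetilde O(\kappa P_T)$. Finally, each full cell is itself a hard instance, so the filter's cost is bounded by the minimax regret up to logarithms. Appendix A states the auxiliary results, and Appendices B–E contain the proofs.

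**Definition 1 (Tracking complexity).** Let $\varphi_I(\delta)=\sup_{\lambda>0}\min\{\lambda\delta^2,\nu_I(\lambda)\}$ and
$$\mathcal C_T(P)=\varphi_{[T]}(1)+\sup\Big\{\sum_i\varphi_{I_i}(\delta_i):\ I_i\subseteq[T]\text{ disjoint intervals},\ \delta_i\in[0,1],\ \sum_i\delta_i\le P\Big\}.$$

### 5.1 Optimal dynamic regret for every feature sequence

**Theorem 1 (Regret and per-round cost).** *Under Assumptions 1–3, the learner of §4 satisfies, for every $T\ge1$ and every comparator sequence,*
$$R_T(u)\le O\Big(\big(1+\mathcal C_T(P_T^{\rm obs})\big)\log^6(2T)\Big).$$
*Its worst-case time and space in round $t$ are $O(d^3\log^5(2t))$.*

**Theorem 2 (Lower bound for every feature sequence).** *Let $w_0=0$. For all $a_{1:T}$ and $P\ge0$,*
$$\mathfrak R(a_{1:T},P)\ge\frac{\min\{1,D\}}{192}\,\mathcal C_T(P).$$

**Corollary 1.** *For $w_0=0$, the learner satisfies $R_T(u)\le O\big((1+\mathfrak R(a_{1:T},P_T^{\rm obs}))\log^6(2T)\big)$.*

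Thus any valid regret bound expressed through the features and the path length also holds for this learner, up to logarithms. This includes bounds for algorithms with unlimited computation and advance access to the features.

### 5.2 Spectral form

**Corollary 2.** *For every $0\le r\le d$,*
$$\mathcal C_T(P)\le r+\Big(P\sum_{j\le r}\sqrt{\mu_j}\Big)^{2/3}+(1+\sqrt P)\sqrt{\Delta_r}.$$

Since $\sum_{j\le r}\sqrt{\mu_j}\le A\sqrt{rT}$, the choices $r=d$ and $r=0$ recover both branches of the rate of Li et al. (2026). That inequality is loose when the spectrum is far from flat.

### 5.3 A prescribed state budget

**Theorem 3 (Sketched learner).** *For each $1\le k\le d$ there is a deterministic learner, given only $k$ and $w_0$, such that for all $T$, all comparators and all $1\le r\le k$,*
$$R_T(u)\le O\Big(\Big[r+r^{1/3}T^{1/3}(P_T^{\rm obs})^{2/3}+\sqrt{\Delta_r(1+P_T^{\rm obs})}\Big]\log^3(2T)\Big).$$
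*Its space is $O(dk\log^3(2t))$. So is its amortized time per round, if an eigendecomposition of order $O(k)$ is charged $O(k^3)$.*

The gate of Anonymous (2026) leaves total squared residual at most $\varepsilon^2$, so $\Delta_{m_T}\le\varepsilon^2$. For fixed $\varepsilon$ and $k\ge m_T\ge1$, Theorem 3 therefore improves $m_T^{2/3}$ to $m_T^{1/3}$. It also tolerates a much larger residual. For path length $P\ge1$, the fast term dominates whenever $\Delta_r\le(rT)^{2/3}P^{1/3}$.

## 6 SEPARATION INSTANCES

**Decaying spectrum.** Suppose $\mu_j\asymp Tj^{-2}$. Corollary 2 with $r=\min\{d,\lceil T^{1/3}\rceil\}$ gives regret $\widetilde O(T^{1/3}(1+P)^{2/3})$ in every dimension. At $d=P=T^{1/3}$, the rates in Table 1 are $T^{7/9}$ for Anonymous (2026), $T^{2/3}$ for Li et al. (2026), and $T^{5/9}$ for Theorem 1.

**Order of the features.** The spectrum alone does not determine the minimax regret.

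**Proposition 1.** *Let $d$ divide $T$ and $1\le P\le T/d^2$, and let each standard basis vector occur $T/d$ times. In cyclic order, $\mathcal C_T(P)\ge d^{1/3}T^{1/3}P^{2/3}/16$. In sorted order, $\mathcal C_T(P)\le3d+T^{1/3}P^{2/3}$.*

## 7 CONCLUSION

For non-stationary least squares, advance knowledge of the features and the path budget is worth at most logarithmic factors, and a streaming learner attains the resulting rate. Our logarithmic factors exceed those of the worst-case results. Theorem 1 also uses cubic space in $d$, while Theorem 3 saves space at the price of a weaker bound. We leave open whether quadratic space suffices for Theorem 1, and we do not analyse finite precision.

## A DEFERRED RESULTS USED IN THE MAIN PROOF

All upper bounds below are deterministic statements about the realized stream, so they cover adaptive adversaries.

A *residual filter* is a lower-triangular $L\in\mathbb R^{T\times T}$ with diagonal entries $1-h_t\in(0,1]$ such that
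$$\mathcal E(s):=\sum_t\frac{(Ls)_t^2}{1-h_t}\le\|s\|^2\qquad\text{for all }s\in\mathbb R^T.$$
Put $\bar y_t=(1-h_t)y_t-(L(y-o))_t$. The coefficient of $y_t$ in this expression is zero.

**Lemma A.1 (Reduction to linear regret).** *If $\hat y_t=\operatorname{clip}(\bar y_t+f_t)$, then for every $p\in\mathbb R^T$,*
$$\sum_t\ell(\hat y_t,y_t)\le\tfrac12\mathcal E(y-o-p)+\tfrac12\sum_th_t+\sum_tg_t\big(f_t-(Lp)_t\big).$$
*In particular, for $p_t=a_t^\top(u_t-w_0)$,*
$$R_T(u)\le\tfrac12\sum_th_t+\sum_tg_t\big(f_t-(Lp)_t\big).\tag{1}$$

**Lemma A.2 (Tracker).** *Suppose $|g_t|\le2$. A tracker of scale $\sigma$, with outputs $\zeta_t$ and final energy $E$, satisfies for every $x$*
$$\sum_tg_t\big(\zeta_t-\langle x,\psi_t\rangle\big)\le\frac1T+\|x\|\Big(\frac{2E}\sigma+\sigma\log(1+2T\sigma\|x\|)\Big).$$

**Lemma A.3 (Dyadic expansion).** *A comparator of path length $P$ can be written as $u_t=w_0+\sum_{J\ni t}x_J$, the sum being over dyadic intervals. Here $\|x_J\|\le2D$, and $\sum_J\|x_J\|\le P$ on each level $l\ge1$.*

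In the next two lemmas, skipped features are replaced by zero. Run the recursion for $m$ in Algorithm 1 with an arbitrary input $s_t$ in place of $y_t-o_t$. Let $m_t$ and $V_t$ be the values in step 4, and define
$$(Ls)_t=\frac{s_t-\bar a_t^\top m_t}{1+v_t},\qquad h_t=\frac{v_t}{1+v_t}.$$
Step 4 then predicts $\operatorname{clip}(\bar y_t+f_t)$.

**Lemma A.4 (Multiscale filter).** *This $L$ is a residual filter. With sums over all cells,*
$$\mathcal E(s)=\min_{(x_I)}\Big\{\Big\|s-\sum_IX_Ix_I\Big\|^2+\sum_I\lambda_I\|x_I\|^2\Big\},\qquad\sum_th_t\le\sum_I\Xi_I .$$
*Every cell satisfies $\|LX_I\|_F^2\le\lambda_I\nu_I(\lambda_I)$. Every non-root cell satisfies $\Xi_I\le2b_I$ and $\lambda_I\nu_I(\lambda_I)\le2\kappa^2$.*

**Lemma A.5 (Merging).** *Let $\kappa\ge1$. At most $O(N)$ trackers are active at once, and each non-root tracker has final energy at most $2\kappa^2$. A cell belongs to at most $2K+1$ trackers during the epoch. Given vectors $(x_I)$, let $x_\tau$ concatenate those of the cells of tracker $\tau$. Then*
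$$\Big(L\sum_IX_Ix_I\Big)_t=\sum_{\tau\text{ active at }t}\langle x_\tau,\psi_{\tau,t}\rangle.\tag{2}$$

**Lemma A.6 (Packing).** *Let $\Lambda>0$ and $\kappa P>\Lambda\,\mathcal C_T(P)$. Suppose disjoint intervals $I_i$ and numbers $\delta_i\in(0,1]$ satisfy $\varphi_{I_i}(\delta_i)\ge\kappa\delta_i/\Lambda$. Then $\sum_i\varphi_{I_i}(\delta_i)\le\mathcal C_T(P)$.*

## B PROOFS FOR SECTION A

*Proof of Lemma A.1.* Put $z_t=\bar y_t+(Lp)_t$, so that $y_t-z_t=h_ty_t+(L(y-o-p))_t$. Convexity of the square, with weights $h_t$ and $1-h_t$, gives
$$(y_t-z_t)^2\le h_ty_t^2+\frac{(L(y-o-p))_t^2}{1-h_t}.$$
Convexity of $\ell$ gives $\ell(\hat y_t,y_t)-\ell(z_t,y_t)\le g_t(\hat y_t-z_t)$. When clipping lowers the prediction, $g_t\ge0$, and when it raises the prediction, $g_t\le0$. Hence
$$g_t(\hat y_t-z_t)\le g_t(\bar y_t+f_t-z_t)=g_t\big(f_t-(Lp)_t\big).$$
Sum over $t$ and use $y_t^2\le1$. For (1), use $\mathcal E(s)\le\|s\|^2$. □

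*Proof of Lemma A.2.* The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$ by its power series. For fixed $\|\alpha\|$ and $\|\gamma\|$, the left side below is therefore largest when the vectors are parallel, and
$$\tfrac12\big(\cosh\|\alpha+\gamma\|+\cosh\|\alpha-\gamma\|\big)\le\cosh\|\alpha\|\cosh\|\gamma\|\le e^{\|\gamma\|^2/2}\cosh\|\alpha\|.$$
The function $q(g)=\Phi(\theta_{t-1}-g\psi_t,E_t)$ is convex, so it lies below its chord on $[-2,2]$. Taking $\alpha=\theta_{t-1}/\sigma$ and $\gamma=2\psi_t/\sigma$, we get
$$\Phi(\theta_t,E_t)\le\tfrac12\big(q(2)+q(-2)\big)-g_t\zeta_t\le\Phi(\theta_{t-1},E_{t-1})-g_t\zeta_t.$$
Let $\theta$ be the final vector and $z=\|\theta\|/\sigma-2E/\sigma^2$. The final potential is at least $e^z/(2T)$. Telescoping bounds the regret by
$$\frac1T-\frac{e^z}{2T}+\|x\|\|\theta\|=\frac1T+\frac{2E\|x\|}\sigma+\sigma\|x\|z-\frac{e^z}{2T}.$$
Finally, $cz-e^z/(2T)\le c\log(1+2Tc)$ for all $c\ge0$ and $z\in\mathbb R$. □

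*Proof of Lemma A.3.* Set $x_{[T]}=u_1-w_0$. For $J$ with parent $J'$, set $x_J=u_{\min J}-u_{\min J'}$. The sum over $J\ni t$ telescopes. A left child has $x_J=0$. For a right child, $\|x_J\|$ is at most the movement inside its parent. Parents on one level are disjoint. □

*Proof of Lemma A.4.* Fix the realized features and cells. Consider the auxiliary Gaussian model $s=\sum_IX_I\xi_I+\omega$, with independent $\xi_I\sim\mathcal N(0,I_d/\lambda_I)$ and $\omega\sim\mathcal N(0,I_T)$. Its covariance is
$$\Sigma=I_T+\sum_IX_IX_I^\top/\lambda_I.$$
Step 1 marginalizes the closed cells, step 2 inserts the new priors, and step 5 conditions on $s_t$. Thus, given $s_{<t}$, the stacked vectors of the open cells have law $\mathcal N(m_t,V_t)$, and $s_t$ has law $\mathcal N(\bar a_t^\top m_t,1+v_t)$. Equating the joint density with the product of these conditional densities gives
$$\mathcal E(s)=s^\top\Sigma^{-1}s\le\|s\|^2,\qquad\sum_t\log(1+v_t)=\log\det\Sigma.$$
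Solving the ridge problem in the statement gives the same value $s^\top\Sigma^{-1}s$.

For $M,M'\succeq0$ we have $\det(I+M+M')\le\det(I+M)\det(I+M')$. Together with $h_t\le\log(1+v_t)$, this yields $\sum_th_t\le\sum_I\Xi_I$.

Since $\|Ls\|^2\le\mathcal E(s)$ and $\Sigma\succeq I_T+X_IX_I^\top/\lambda_I$,
$$\|LX_I\|_F^2\le\operatorname{tr}\big[X_I^\top(I_T+X_IX_I^\top/\lambda_I)^{-1}X_I\big]=\lambda_I\nu_I(\lambda_I).$$
The last round of a non-root cell increases $\Xi_I$ by at most $\|a_t\|^2/\lambda_I\le b_I$. Hence $\nu_I(\lambda_I)\le\Xi_I\le2b_I$, and $\lambda_Ib_I=\kappa^2$ finishes the proof. □

*Proof of Lemma A.5. The response of one cell.* Feed the filter $s=X_Ix$, where $I$ has level $l$. Put $\chi_t=U_lx\,\mathbf 1\{t\in I\}$, so that $s_t=\bar a_t^\top\chi_t$. When $I$ opens, $\chi_t-m_t=U_lx$. From then on $\chi_{t+1}=Z_{t+1}\chi_t$, and therefore
$$\chi_{t+1}-m_{t+1}=Z_{t+1}F_t(\chi_t-m_t).$$
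The columns $W_{I,t}$ belonging to $I$ in its current tracker obey the same recursion. Hence $(LX_Ix)_t=\langle x,W_{I,t}^\top\bar a_t\rangle/(1+v_t)$. Each cell opened so far belongs to exactly one active tracker, which proves (2).

*Energy.* For generation $0$, the energy is at most $\|LX_I\|_F^2\le2\kappa^2$.

For later generations, note that the covariance after step 5 is $V_t^+=(V_t^{-1}+\bar a_t\bar a_t^\top)^{-1}$, and that $F_t=V_t^+V_t^{-1}$. Therefore
$$F_t^\top(V_t^+)^{-1}F_t=V_t^{-1}-\frac{\bar a_t\bar a_t^\top}{1+v_t}.$$
For $M\succ0$ and a coordinate set $S$, the Schur complement formula gives $z_S^\top(M_{SS})^{-1}z_S\le z^\top M^{-1}z$. Thus $Z_{t+1}V_{t+1}^{-1}Z_{t+1}\preceq(V_t^+)^{-1}$. So the nonnegative quantity $\operatorname{tr}(W^\top V_t^{-1}W)$ falls by at least $\|\psi_t\|^2$ in round $t$. For a merged tracker it starts at no more than $2\kappa^2$, which bounds the energy.

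*Counting.* A tracker of generation $j$ holds $2^j$ cells. There are at most $KT\le2^{2K}$ non-root cells, so $j\le2K$. After step 3 there are thus at most $2K+1$ light trackers.

We claim that $\sum WW^\top\preceq\kappa^2V$ throughout, the sum being over active non-root trackers. Steps 1 and 5 apply the same congruence to both sides, and step 5 adds a positive semidefinite term on the right. Step 2 preserves the inequality because $\lambda_I\le\kappa^2$ for non-root cells when $\kappa\ge1$. Step 3 changes neither side.

Consequently $\sum\operatorname{tr}(W^\top V_t^{-1}W)\le\kappa^2N$, and at most $N$ non-root trackers are not light. Step 2 adds at most $K+1$ trackers. □

*Proof of Lemma A.6.* For $c\in(0,1]$ we have $\nu_I(\lambda/c)\ge c\,\nu_I(\lambda)$, and so $\varphi_I(c\delta)\ge c\,\varphi_I(\delta)$. If $\sum_i\delta_i>P$, scale all $\delta_i$ so that they sum to $P$. This gives $\mathcal C_T(P)\ge\kappa P/\Lambda$, a contradiction. Hence $\sum_i\delta_i\le P$, and the family is admissible in Definition 1. □

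## C PROOFS FOR SECTION 5.1

*Proof of Theorem 1.* First consider one epoch of length $T=2^K$ and a comparator of path length $P\le2DT$. Regret never exceeds $2T$, so we may assume $T>A^2$. Put $\mathcal C=\mathcal C_T(P)$ and
$$\Lambda=2+A+\log(1+A^2T^2)=O(K).$$
The quantities $\varphi$ and $\mathcal C$ refer to the true features. All other quantities refer to the features after skipping, whose effective dimensions are no larger.

Every ridge parameter is at least $1/T$. Applying $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$ to eigenvalues gives
$$\Xi_I\le\Lambda\,\nu_I(\lambda_I).\tag{3}$$

*Choosing the instance.* Since $\nu_I(\lambda)\le\operatorname{tr}G_I/\lambda$, we have $\varphi_{[T]}(1)\le A\sqrt T<T$. Let $\lambda_0$ be the least grid value above $\varphi_{[T]}(1)$. The definition of $\varphi$ and (3) give
$$\lambda_0\le2(1+\mathcal C),\qquad\nu_{[T]}(\lambda_0)\le\varphi_{[T]}(1)<\lambda_0,\qquad\Xi_{[T]}\le\Lambda\mathcal C.$$
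Let $\kappa$ be the least grid value with $\kappa P>\Lambda\mathcal C$, or $\kappa=T$ if there is none. In all cases
$$\kappa P\le2\Lambda\mathcal C+2D.\tag{4}$$

*The cost of the filter.* Let $\mathcal F=\sum_{I\text{ full}}b_I$. We claim that
$$\sum_{t\text{ skipped}}\|a_t\|\le(1+A)\mathcal C,\qquad\mathcal F\le K\Lambda\mathcal C,\qquad\sum_I\Xi_I=O(K^2(1+\mathcal C)).\tag{5}$$
If $\kappa=T$, no round is skipped. The values $\Xi_I$ on each non-root level then sum to at most $A^2/T<1$, so no cell is full and (5) holds. Otherwise $\kappa P>\Lambda\mathcal C$, and we apply Lemma A.6 three times.

(i) For a skipped round, the choice $\lambda=\|a_t\|$ shows that $\varphi_{\{t\}}(1)\ge\|a_t\|/(1+A)\ge\kappa/\Lambda$. This proves the first claim.

(ii) For a full cell take $\delta_I=b_I/\kappa\le1$. Then $\lambda_I\delta_I^2=b_I$, and (3) gives $\varphi_I(\delta_I)\ge b_I/\Lambda=\kappa\delta_I/\Lambda$. Full cells on one level are disjoint, so their quotas sum to at most $\Lambda\mathcal C$. This proves the second claim.

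(iii) Let $b=\min\{1,\kappa\}$ and $S=\operatorname{tr}G_{[T]}$. Since $\|a_t\|\le\kappa$ after skipping, greedy cutting yields $M\ge S/(2\kappa^2)-1$ disjoint intervals with $\operatorname{tr}G_I\ge\kappa^2$. For $z_j\ge0$,
$$\sum_j\frac{z_j}{1+z_j}\ge\frac{\sum_jz_j}{1+\sum_jz_j}.$$
So each such interval has $\nu_I(\kappa^2/b)\ge b/2$, and thus $\varphi_I(b/\kappa)\ge b/2\ge b/\Lambda$. Lemma A.6 gives $Mb\le2\mathcal C$, whence $bS/\kappa^2\le4\mathcal C+2$.

Now sum $\Xi_I$ over the non-root cells. Full cells contribute at most $2\mathcal F$. A cell that is neither full nor first in its dyadic interval follows a full cell of at least half its quota, so these also contribute at most $2\mathcal F$. First cells have ridge parameter $\kappa^2/b$ and contribute at most $KbS/\kappa^2$. Adding the root proves (5).

*The cost of movement.* Take the expansion of Lemma A.3, and set $x_I=x_J$ for each cell $I$ cut from $J$. Then $p=\sum_IX_Ix_I$ has entries $a_t^\top(u_t-w_0)$. Apart from full cells of quota $\kappa$, each dyadic interval has at most $K+1$ cells. By (4) and (5),
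$$\kappa\sum_{I\text{ non-root}}\|x_I\|\le K(K+1)\kappa P+2D\mathcal F=O(K^3(1+\mathcal C)).\tag{6}$$

Suppose $\kappa\ge1$. By (2), the last sum in (1) is the sum of the trackers' regrets against the vectors $x_\tau$. We apply Lemma A.2 to each tracker.

- There are at most $2KT+1$ trackers in total, so the terms $1/T$ add up to $O(K)$.
- Each logarithm is $O(K)$, because $\sigma\le T$ and $\|x_\tau\|\le2DKT$.
- The root has energy at most $\lambda_0^2$ and costs $O(K\lambda_0)$.
- Every other tracker has energy at most $2\kappa^2$ and costs $O(K\kappa\|x_\tau\|)$.

Each cell belongs to at most $2K+1$ trackers. Hence $\sum_\tau\|x_\tau\|\le(2K+1)\sum_I\|x_I\|$, with the root omitted on both sides. Now (1), (5) and (6) bound the regret by $O(K^5(1+\mathcal C))$.

Suppose instead $\kappa<1$. Then $f=0$, and $\lambda_I=\kappa$ for every non-root cell. Apply the first inequality of Lemma A.1 with $p=0$, and bound $\mathcal E(y-o)$ by inserting $(x_I)$ in the minimum of Lemma A.4. The regret is at most
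$$\tfrac12\sum_I\Xi_I+2D^2\lambda_0+D\kappa\sum_{I\text{ non-root}}\|x_I\|=O(K^3(1+\mathcal C)).$$

*Returning to the true stream.* A dummy round has nonnegative regret, so removing it cannot increase the total. By convexity and the clipping argument of Lemma A.1, a skipped round has true regret at most $g_t(o_t-a_t^\top u_t)\le2D\|a_t\|$. By (5), these rounds cost $O(\mathcal C)$ in total.

*Aggregation and epochs.* For an $\eta$-exp-concave loss, exponential weights with rate $\eta$ has regret at most $\eta^{-1}\log n$ against $n$ experts (Cesa-Bianchi & Lugosi, 2006, Ch. 3). On $[-1,1]$ our loss is $1/4$-exp-concave, so aggregation costs $O(\log(2K))$.

For a general horizon $T$, pad the last epoch with pairs $(0,0)$ and a constant comparator. This cannot lower the regret. There are $O(\log(2T))$ epochs, each of length at most $2T$ and of complexity at most $\mathcal C_T(P_T)$. Summing gives the bound with $P_T$. Regret depends on the comparator only through its predictions, so we may apply this bound to a path attaining $P_T^{\rm obs}$.

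*Time and space.* Let $Q=WW^\top$. A tracker needs only the quantities
$$\|\psi_t\|^2=\frac{\bar a_t^\top Q\bar a_t}{(1+v_t)^2},\qquad\langle\theta,\psi_t\rangle=\frac{\bar a_t^\top W\theta}{1+v_t},\qquad W\psi_t=\frac{Q\bar a_t}{1+v_t}.$$
Since $F_t$ is a rank-one perturbation of the identity, updating $(Q,W\theta,\|\theta\|^2,E)$ costs $O(N^2)$. A merge sets $Q=Q_1+Q_2$ and zeroes the rest. After one inversion of $V$, each lightness test also costs $O(N^2)$. The values $\Xi_I$ are maintained by rank-one updates.

A round involves $O(N)$ trackers and merges, so an instance costs $O(N^3)$. There are $O(K^2)$ instances, which gives $O(d^3K^5)$. □

*Proof of Theorem 2.* Draw the labels as independent uniform signs. Every learner has expected loss at least $T/2$. A comparator with prediction vector $p$ has loss $T/2-\operatorname{gain}(p)$, where
$$\operatorname{gain}(p)=y^\top p-\tfrac12\|p\|^2.$$
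It suffices to choose the comparator as a function of $y$ with large expected gain.

Fix $I$, $\delta>0$ and $\lambda>0$. Let $x=(G_I+\lambda I_d)^{-1}X_I^\top y$ and
$$Y=y^\top X_Ix=\|X_Ix\|^2+\lambda\|x\|^2.$$
Put $c=\min\{1,\delta\sqrt{\lambda/Y}\}$, with $c=1$ if $Y=0$. Then $\|cx\|\le\delta$ and
$$\operatorname{gain}(cX_Ix)\ge cY-\tfrac12c^2Y\ge\tfrac12cY\ge\tfrac12\min\{Y,\lambda\delta^2\}.$$
We have $Y=y^\top My$ for a matrix $M\succeq0$ of trace $\nu_I(\lambda)$. Thus $\mathbb EY=\nu_I(\lambda)$ and
$$\mathbb EY^2\le(\operatorname{tr}M)^2+2\operatorname{tr}M^2\le3(\mathbb EY)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge1/12$. The expected gain is therefore at least $\min\{\nu_I(\lambda),\lambda\delta^2\}/48$. By the choice of $\lambda$, this approaches $\varphi_I(\delta)/48$.

Given a family from Definition 1, use this vector on each $I_i$ and use zero elsewhere. The gains add, the norms are at most $1$, and the path length is at most $2P$ for every $y$. Multiply the comparator by $\gamma=\min\{1,D\}/2$ to make it admissible. The gain is concave and vanishes at zero, so at least a fraction $\gamma$ of it remains.

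The choice $I=[T]$, $\delta=1$ gives a constant comparator and handles the term $\varphi_{[T]}(1)$. The larger of the two terms of $\mathcal C_T(P)$ is at least half their sum. Hence $\mathfrak R\ge\gamma\,\mathcal C_T(P)/96$. □

Corollary 1 follows by combining the two theorems.

## D PROOFS FOR SECTIONS 5.2 AND 6

*Proof of Corollary 2.* Let $\gamma_{I,j}$ be the diagonal entries of $G_I$ in an eigenbasis of $G_{[T]}$. Put
$$\sigma_I=\sum_{j\le r}\sqrt{\gamma_{I,j}},\qquad\tau_I=\sum_{j>r}\gamma_{I,j}.$$
Jensen's inequality for the concave map $z\mapsto z/(z+\lambda)$ gives
$$\nu_I(\lambda)\le\sum_j\frac{\gamma_{I,j}}{\gamma_{I,j}+\lambda}\le\frac{\sigma_I}{\sqrt\lambda}+\frac{\tau_I}\lambda.$$
Use $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}\le a^{1/3}b^{2/3}+\sqrt{ac}$ with $a=\lambda\delta^2$. This gives
$$\varphi_I(\delta)\le(\delta\sigma_I)^{2/3}+\delta\sqrt{\tau_I}.\tag{7}$$
For disjoint intervals, $\sum_i\gamma_{I_i,j}\le\mu_j$. Minkowski's inequality then gives $(\sum_i\sigma_{I_i}^2)^{1/2}\le\sum_{j\le r}\sqrt{\mu_j}$. By Hölder's inequality and $\sum_i\delta_i^2\le P$,
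$$\sum_i(\delta_i\sigma_{I_i})^{2/3}\le P^{2/3}\Big(\sum_i\sigma_{I_i}^2\Big)^{1/3},\qquad\sum_i\delta_i\sqrt{\tau_{I_i}}\le\sqrt{P\Delta_r}.$$
Finally, $\nu_{[T]}(\lambda)\le r+\Delta_r/\lambda$ gives $\varphi_{[T]}(1)\le r+\sqrt{\Delta_r}$. □

*Proof of Proposition 1.* In cyclic order let $M=\lceil(TP^2/d^2)^{1/3}\rceil$, so that $P\le M\le T/d$. Take $M$ disjoint intervals, each made of $q=\lfloor T/(Md)\rfloor\ge T/(2Md)$ cycles. With $\delta=P/M$ and $\lambda=q$, we get $\nu_I(\lambda)=d/2$ and $\lambda\delta^2\ge TP^2/(2M^3d)\ge d/16$. Hence $\mathcal C_T(P)\ge Md/16$.

In sorted order, $\varphi_{[T]}(1)\le d$. An interval that crosses $j\ge1$ boundaries between runs has $\varphi_I\le\operatorname{rank}G_I\le2j$, so such intervals contribute at most $2d$ in total. For an interval inside a run, (7) in the standard basis with $r=d$ gives $\varphi_I(\delta)\le\delta^{2/3}|I|^{1/3}$. By Hölder's inequality, these terms sum to at most $P^{2/3}T^{1/3}$. □

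## E PROOFS FOR SECTION 5.3

*Proof of Theorem 3.* We use the same epochs and aggregation, and again may assume $T=2^K>A^2$. Instances are now indexed by powers of two $n,\lambda\in[1,T]$. Call the dyadic intervals of length $n$ *blocks*. No round is skipped.

*The sketched filter.* At the start of each block set $\bar H=\lambda I_d$ and $m=0\in\mathbb R^d$. On input $s_t$, put
$$H_t=\bar H_{t-1}+a_ta_t^\top,\qquad h_t=a_t^\top H_t^{-1}a_t,\qquad e_t=s_t-a_t^\top m_{t-1},$$
$$(Ls)_t=(1-h_t)e_t,\qquad m_t=\Gamma_t\big(m_{t-1}+H_t^{-1}a_te_t\big).$$
Ordinarily $\bar H_t=H_t$ and $\Gamma_t=I_d$. Every $2k$-th round of a block is a *shrinking round*. There, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $H_t-\lambda I_d$. Let $\rho_t=\gamma_{2k}$, taken to be zero if $2k>d$, and let $\bar\gamma_j=\max\{\gamma_j-\rho_t,0\}$. In the same eigenbasis, and with $0/0=0$, set
$$\bar H_t=\operatorname{diag}(\lambda+\bar\gamma_j),\qquad\Gamma_t=\operatorname{diag}\Big(\frac{\bar\gamma_j(\lambda+\gamma_j)}{\gamma_j(\lambda+\bar\gamma_j)}\Big).$$
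The entries of $\Gamma_t$ lie in $[0,1]$. In every round, therefore,
$$\Gamma_t\bar H_t\Gamma_t\preceq H_t,\qquad\Gamma_t(I_d-\lambda H_t^{-1})=I_d-\lambda\bar H_t^{-1}.\tag{8}$$

Write $\|z\|_M^2=z^\top Mz$. Expanding the square gives
$$\|m_{t-1}+H_t^{-1}a_te_t\|_{H_t}^2=\|m_{t-1}\|_{\bar H_{t-1}}^2+s_t^2-(1-h_t)e_t^2.$$
By the first part of (8), this telescopes within each block. Hence $L$ is a residual filter.

Suppose $s_t=a_t^\top x$ throughout a block. If $m_{t-1}=(I_d-\lambda\bar H_{t-1}^{-1})x$, then the Sherman–Morrison formula gives $m_{t-1}+H_t^{-1}a_te_t=(I_d-\lambda H_t^{-1})x$. The second part of (8) continues the induction. Consequently
$$(Ls)_t=\langle x,\tilde a_t\rangle,\qquad\text{where }\tilde a_t=\lambda H_t^{-1}a_t\text{ and }\|\tilde a_t\|^2\le\lambda h_t.\tag{9}$$

*The cost of the filter.* Let $\Pi$ project onto the top $r$ eigenvectors of $G_{[T]}$. For a block $I$ put $\Delta(I)=\operatorname{tr}[(I_d-\Pi)G_I]$. These values sum to $\Delta_r$.

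Let $O=\sum_{t\in I}(H_t-\bar H_t)$ be the total matrix removed in the block, and let $\rho$ be the sum of its values $\rho_t$. Then $0\preceq O\preceq G_I$, $O\preceq\rho I_d$ and $\operatorname{tr}O\ge2k\rho$. Hence
$$\operatorname{tr}O\le r\rho+\Delta(I)\le\tfrac12\operatorname{tr}O+\Delta(I),$$
so $\operatorname{tr}O\le2\Delta(I)$.

Next, $h_t\le\log\det H_t-\log\det\bar H_{t-1}$. Shrinking lowers the log-determinant by at most the removed trace divided by $\lambda$. Therefore $\sum_{t\in I}h_t\le\log\det(I_d+G_I/\lambda)+2\Delta(I)/\lambda$. Hadamard's inequality in an eigenbasis of $G_{[T]}$ now gives
$$\sum_{t\le T}h_t\le\frac{rT}n\log(1+A^2T)+\frac{3\Delta_r}\lambda.\tag{10}$$

*The correction.* The instance predicts $\operatorname{clip}(\bar y_t+f_t)$, where $f_t$ is the sum of two kinds of output. We compare them with the expansion of Lemma A.3.

For each dyadic $J$ with $|J|\ge n$, keep a vector $\omega_J$, initially zero. During $J$, output $\langle\omega_J,\tilde a_t\rangle$ and update $\omega_J\leftarrow\omega_J-g_t\tilde a_t/\lambda$. By (9), $(LX_Jx_J)_t=\langle x_J,\tilde a_t\rangle\mathbf 1\{t\in J\}$. Telescoping $\|\omega_J-x_J\|^2$ bounds the linear regret by
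$$\tfrac\lambda2\|x_J\|^2+2\sum_{t\in J}h_t.$$
Over all such $J$, this sums to $O(K\lambda(1+P)+K\sum_th_t)$.

For each block $I$, let $\Psi$ concatenate the matrices $X_J$ over dyadic $J\subsetneq I$. The rows of $L\Psi$ vanish outside $I$. Run one tracker of scale $\sqrt n$ on these rows. Its energy is at most $\|\Psi\|_F^2\le KA^2n$. The norms of the comparators $(x_J)_{J\subsetneq I}$, summed over blocks, are at most $KP$. By Lemma A.2, these trackers cost $O(1+K^2\sqrt nP)$ in total.

Inserting these bounds and (10) in (1) gives
$$R_T(u)\le O(K^2)\Big(\frac{rT}n+\sqrt nP+\frac{\Delta_r}\lambda+\lambda(1+P)\Big).$$
Choose $n$ and $\lambda$ within a factor two of $(rT/P)^{2/3}$ and $\sqrt{\Delta_r/(1+P)}$, each clipped to $[1,T]$. Take $n=T$ when $P=0$. Since $P\le2DT$ implies $P=O(T^{1/3}P^{2/3})$, the bracket is
$$O\Big(r+r^{1/3}T^{1/3}P^{2/3}+\sqrt{\Delta_r(1+P)}\Big).$$
Restricting to an epoch does not increase $\Delta_r$. Aggregation, summation over epochs and the passage to $P_T^{\rm obs}$ are as in Appendix C.

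*Time and space.* The matrix $H_t-\lambda I_d$ has rank at most $4k$ and is stored in factored form. The Woodbury identity, with the small inverse updated incrementally, gives $H_t^{-1}a_t$ in $O(dk)$ time.

Filtering all columns of $\Psi$ at once produces a matrix-valued state. It receives one rank-one term per round, and has rank below $2k$ after shrinking. Store it as $YY'^\top$, where $Y$ has $d$ rows and both factors have at most $4k$ columns.

The columns of $Y'$ and the tracker's vector $\theta$ are indexed by the columns of $\Psi$. Their coordinates for intervals not yet begun are zero. Their coordinates for expired intervals meet only zero entries in later rows of $\Psi$. It therefore suffices to store the Gram matrix of these $O(k)$ vectors, together with the at most $Kd$ coordinates of each for the current intervals.

This takes $O(Kdk)$ space, and $O(Kdk)$ time in an ordinary round. A shrinking round costs $O(Kdk^2)$ and occurs at most once every $2k$ rounds. Multiplying by the $O(K^2)$ instances completes the proof. □
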